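# OVERREACTION AND THE SPEED OF COORDINATION IN LARGE GROUPS

Claude

*Autonomous unpublished manuscript*

This paper asks how the summary statistic of a coordination game affects the speed at which adaptive players come to agree. The setting is Crawford's (1995) model with unbounded continuous strategies, no additive shocks, and i.i.d. adjustment coefficients drawn from a regular density that allows overshooting. Suppose a large group of $n$ players responds to the $j$th order statistic, with $j/n$ bounded away from 0 and 1. Then the exponential growth rate of disagreement exceeds the rate for a player facing a fixed target by an amount of exact order $|1-2j/n|+n^{-1/2}$. As $n\to\infty$, no public announcement is faster than the median, and no statistic lying within the range of players' choices is slower than the minimum. For normal coefficients with small variance, the minimum game has a critical group size that is exponential in the reciprocal of that variance.

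KEYWORDS: Coordination, adaptive learning, order statistics, overreaction, rate of convergence.

## 1. INTRODUCTION

A PLAYER WHO CAN LEARN a fixed target may be unable to learn one that is moved by other learners' mistakes. In the coordination experiments of Van Huyck, Battalio, and Beil (1990, 1991), the target was the minimum or the median of the group's choices. Crawford (1995) explained their results with a model in which each player moves a random fraction of the way toward the latest value of this summary statistic and also receives an additive shock.

In Crawford's analysis the statistic and the size of the group determine where play converges, but they do not enter his condition for whether it converges. That condition, in his Proposition 2, bounds the strategies and makes the variances of the shocks summable. He remarks that summability cannot be necessary for the variance of the adjustment coefficients, but finds no useful replacement. Related work estimates richer versions of the model (Crawford and Broseta (1998), Broseta (2000)) and varies the order statistic and group size experimentally (Van Huyck, Battalio, and Rankin (2007)).

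This paper lets the variation in the adjustment coefficients persist forever, and asks which statistic allows a group to learn as fast as its members could alone. To isolate this effect I remove the additive shocks and the bounds on strategies. Each period a player's distance from the latest statistic is then multiplied by an independent random factor $A$, which is negative when he overshoots. Against a fixed target, his error would grow or decay at the exponential rate $\lambda_0=E\log|A|$.

Under a regularity condition on the density of $A$, which requires it to be positive near zero and holds for normal distributions, the answer has three parts.

First, the median is asymptotically optimal. No announcement rule can bring the growth rate of disagreement more than $O(n^{-1}\log n)$ below $\lambda_0$, and for large $n$ the median exceeds $\lambda_0$ by an amount of exact order $n^{-1/2}$.

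Second, every other quantile is strictly slower in large groups. Near the median the loss is proportional to the distance from it, so the optimum is a kink.

Third, for extreme order statistics disagreement is multiplied each period, in the large-group limit, by the *width of the support* of $A$. This is the worst possible rate for a statistic lying within the range of choices. For normal $A$ the width is infinite, and I find how the rate in the minimum game grows with $n$.

These effects can decide whether play converges. If $A$ is uniform on $[-3/4,3/4]$, every adjustment removes at least a quarter of the player's error. In a large median game, disagreement is multiplied by about $3/(4e)\approx0.28$ per period. In a large minimum game with the same players, it is multiplied by about $1.5$.

The closest result I know for order statistics comes from optimization. One of Byeon, Ha, and Won's (2024) schemes, applied to a linear objective in one dimension, is the minimum game with normal coefficients. Their Theorem 3.1 shows, under a condition equivalent to $\lambda_0<0$, that the agents converge unless the best value changes infinitely often. The present paper concerns what happens when the statistic does keep changing. Consensus under multiplicative noise has also been studied for averaging rules; see Li, Wu, and Zhang (2014). Takeuchi et al. (2011) and Velasco, López, and Pazó (2021) use approximations and simulations to study random multipliers coupled through their mean. I borrow their picture of log deviations as random walks pushed up from below. With an order statistic the dynamics are nonlinear, and the push is governed by ranks.

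Section 2 describes the model. Section 3 proves the general bounds and the estimate around the median. Section 4 treats extreme order statistics, and Section 5 specializes to normal coefficients.

## 2. A MODEL WITH PERSISTENT DIFFERENCES IN RESPONSES

There are $n\ge2$ players. Player $i$ chooses $x_{it}\in\mathbb R$ in period $t$, after which a number $y_t$ is announced. Choices evolve according to

$$x_{it}=y_{t-1}+A_{it}(x_{i,t-1}-y_{t-1})\qquad(t=1,2,\dots).\tag{1}$$

This is Crawford's equation (2), with his intercepts $a_{it}$ set to zero and $A_{it}=1-b_{it}$. The initial profile $x_0$ has a density on $\mathbb R^n$. The $A_{it}$ are independent copies of a random variable $A$, and are independent of $x_0$. I assume throughout that $EA^2<\infty$ and that $A$ has a density $\phi$ such that, for some $M\geq1$,

$$\phi(a)\le \frac{M}{1+|a|}\ \text{ for all }a,\qquad \phi(a)\ge \frac1M\ \text{ for }|a|\le \frac1M.\tag{2}$$

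Except in Proposition 1, $y_t$ is the $j$th smallest of the $x_{it}$, and the player who chooses it is called the *pivot*. Overshooting is essential to the problem: if $A$ were always positive, the statistic would never move.

Disagreement is measured by $R_t=\max_i x_{it}-\min_i x_{it}$, and its lower and upper growth rates are

$$\underline\lambda=\liminf_{t\to\infty}t^{-1}\log R_t,\qquad \bar\lambda=\limsup_{t\to\infty}t^{-1}\log R_t .$$

All statements about these rates hold with probability one. I write $\lambda\to\ell$ when both rates lie between nonrandom bounds that tend to $\ell$ as $n\to\infty$. Thus time always goes to infinity before group size does.

Define

$$u_{it}=x_{it}-y_t,\qquad v_{it}=A_{it}u_{i,t-1},\qquad d_t=y_t-y_{t-1},$$

so that $u_{it}=v_{it}-d_t$. For an order statistic, $d_t$ is the $j$th smallest of the $v_{it}$ and the previous pivot has $v_{it}=0$. Hence $|d_t|\le R_t$. If $\bar\lambda<0$, all choices therefore converge to a common finite limit, which is an equilibrium of the coordination game. If $\underline\lambda>0$, disagreement grows without bound.

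It is convenient to extend the i.i.d. array $A_{it}$ to $t\le0$. The symbols $E_t$ and $P_t$ condition on $x_0$ and on all coefficients dated $t$ or earlier. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the distribution of $A$ and may change from line to line.

Several elementary facts will be used repeatedly. For $i\ne k$ let $\bar u_{ik}=\max(|u_{i,t-1}|,|u_{k,t-1}|)$. Given the past,

$$(v_{it}-v_{kt})/\bar u_{ik}\ \text{ has density at most }\sup\phi\ \text{ and second moment at most }4EA^2.\tag{3}$$

In particular, players' choices remain distinct. If $u_{i,t-1}\neq0$ and $z>0$, then (2) gives, for either sign,

$$P_{t-1}(0<\pm v_{it}\le z)\ge M^{-2}\min(1,z/|u_{i,t-1}|).\tag{4}$$

If $N$ is a sum of independent $[0,1]$-valued variables, Markov's inequality applied to $e^{\pm N}$ gives

$$P(N\ge2EN+z)\le e^{-z},\qquad P(N\le EN/2-z)\le e^{-z}.\tag{5}$$

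Finally, the *strong law* means the following consequence of the strong law for martingales. If an adapted sequence $\xi_t$ has bounded second moments, the time averages of $\xi_t-E_{t-1}\xi_t$ and $\xi_t-E_{t-2}\xi_t$ tend to zero.

## 3. ANALYSIS

The first result delimits what any announcement can accomplish. Let $-w_-$ and $w_+$ be the endpoints of the support of $A$, and let $W=w_-+w_+\le\infty$.

PROPOSITION 1: *Let $y_t$ be any measurable function of the history through period $t$. Then $\underline\lambda\ge\lambda_0-Cn^{-1}\log n$. If $y_t$ always lies between $\min_i x_{it}$ and $\max_i x_{it}$, then $\bar\lambda\le\log W$.*

PROOF: For the second claim, suppose $W<\infty$ and the $u_{i,t-1}$ span $[-u_-,u_+]$, where $u_\pm\ge0$. The $v_{it}$ then lie between $-(w_-u_++w_+u_-)$ and $w_+u_++w_-u_-$. Hence $R_t\le WR_{t-1}$.

The first claim uses the classical concavity of logarithmic energy. Let $\Psi_t=\sum_{i\ne k}\log|x_{it}-x_{kt}|$. Condition on the past, write $u_i=u_{i,t-1}$, and let $A'$ be an independent copy of $A$. For $s>0$ put

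$$\Gamma_s(i,k)=Ee^{-s|Au_i-Au_k|}-Ee^{-s|Au_i-A'u_k|}.$$

Since $\log(b/a)=\int_0^\infty(e^{-sa}-e^{-sb})\,ds/s$,

$$E_{t-1}\Psi_t-\Psi_{t-1}-n(n-1)\lambda_0=\int_0^\infty\sum_{i\ne k}\Gamma_s(i,k)\,\frac{ds}{s}.\tag{6}$$

The matrix $\Gamma_s$ is positive semidefinite, because it is the covariance matrix of the variables $\exp(\sqrt{-1}\,s\chi Au_i)$, averaged over a standard Cauchy $\chi$. Its diagonal entries are at most $\min(1,Cs|u_i|)$.

Apply semidefiniteness to the players with $s|u_i|\le n$. Pairs of such players contribute to (6) at least

$$-\sum_{i:\,u_i\neq0}\int_0^{n/|u_i|}\min(1,Cs|u_i|)\,\frac{ds}s\ \ge\ -n(C+\log n).$$

Any other pair has $s>n/\bar u_{ik}$, and (3) gives $\Gamma_s(i,k)\ge-2M/(s\bar u_{ik})$. Its contribution over this range of $s$ is at least $-2M/n$. Thus (6) is at least $-Cn\log n$.

By (3), $\Psi_t-E_{t-1}\Psi_t$ has bounded second moments. The strong law and the inequality $\Psi_t\le n(n-1)\log R_t$ complete the proof. *Q.E.D.*

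I now return to order statistics. Let

$$\theta=\frac{|n+1-2j|}{n},\qquad \varepsilon=\theta+n^{-1/2}.$$

The median of an odd number of players has $\theta=0$, and the minimum has $\theta=1-1/n$.

PROPOSITION 2: *There are constants $c,C,n_0$, depending only on the distribution of $A$, such that for all $n\ge n_0$ and $1\le j\le n$,*

$$c\,\varepsilon\ \le\ \underline\lambda-\lambda_0\ \le\ \bar\lambda-\lambda_0\ \le\ \frac{C\varepsilon}{1-\theta}.$$

To see why $\varepsilon$ appears, let $K_t$ be the number of players with $v_{it}$ between $0$ and $d_t$, counting $d_t$ but not $0$. The previous pivot's rank rises by one for each player above him who overshoots, and falls by one for each player below him who does. Hence $K_t=|B_+-B_-|$, where $B_+$ and $B_-$ are independent binomials with $n-j$ and $j-1$ trials and success probability $P(A<0)$. This conditional distribution does not depend on the past. Moreover,

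$$P(K_t\ge n\theta+z\sqrt n)\le2e^{-2z^2},\qquad EK_t\ge cn\varepsilon.\tag{7}$$

The first bound is Hoeffding's inequality. It gives $EK_t^4\le C(n\varepsilon)^4$. Since $EK_t^2\ge c(n\varepsilon)^2$, the second follows from $EK_t\ge(EK_t^2)^{3/2}(EK_t^4)^{-1/2}$.

Intuitively, the statistic jumps past a fraction of order $\varepsilon$ of the players each period, and undoes their learning. At the median, overshooting from above and from below cancel up to sampling error.

The lower bound rests on a volume argument, which adapts the integral fluctuation identity of statistical mechanics (see Seifert (2005)). It shows that disagreement must grow faster than $\lambda_0$ if players' new positions reveal enough about the coefficients they have just used.

LEMMA 1: *Let $\Lambda$ be a positive measurable function on $\mathbb R^{n-1}\times\mathbb R^{n-1}$ with $\int\Lambda(a,v)\prod_i\phi(a_i)\,da\le1$ for every $v$. Let $\Lambda_t$ be its value at the vectors $(A_{it})$ and $(v_{it})$, omitting the pivot of period $t-1$. Then*

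$$(n-1)(\underline\lambda-\lambda_0)\ge\liminf_{t\to\infty} t^{-1}\sum_{s=1}^t\log\Lambda_s-\log n .$$

PROOF: Regard $x_t$ as a Markov chain on the space $X$ of profiles modulo common translations. For each $k$, the coordinates $(x_i-x_k)_{i\ne k}$ identify $X$ with $\mathbb R^{n-1}$. The changes of coordinates have determinant $\pm1$, so all of them define the same Lebesgue measure on $X$.

With $k$ the pivot of period $t-1$, let $\omega_t=n^{-1}\Lambda_t\prod_{i\ne k}|A_{it}|$. For $\psi\ge0$ define $Q\psi(x)=E[\omega_1\psi(x_1)\mid x_0=x]$. Writing $au$ for the coordinatewise product, the integral of $Q\psi$ over the region where $k$ is the pivot is at most

$$\frac1n\iint\Lambda(a,au)\,\psi(au)\prod_{i\neq k}|a_i|\phi(a_i)\,du\,da=\frac1n\iint\Lambda(a,v)\,\psi(v)\prod_{i\neq k}\phi(a_i)\,dv\,da\le\frac1n\int\psi .$$

Summing over $k$ gives $\int Q\psi\le\int\psi$. If $p_0$ is the initial density on $X$, iteration yields

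$$E[\omega_1\cdots\omega_t\,\psi(x_t)/p_0(x_0)]\le\int\psi .$$

Take $\psi=R^{-(n-1)}(1+\log^2R)^{-1}$, which is integrable because the range $R$ is a norm on $X$. By Markov's inequality and the Borel–Cantelli lemma, eventually $\omega_1\cdots\omega_t\psi(x_t)\le t^2p_0(x_0)$.

Now take logarithms and divide by $t$. Proposition 1 and the bound $R_t\le2R_{t-1}\max_i|A_{it}|$ give $|\log R_t|=O(t)$, so the factor $1+\log^2R_t$ is negligible. The time average of $\sum_{i\ne k}\log|A_{it}|$ tends to $(n-1)\lambda_0$ by the strong law. *Q.E.D.*

PROOF OF THE LOWER BOUND IN PROPOSITION 2: Let $\eta=1/(64M^3)$, and let $L_t$ count the players with $0<|u_{it}|\le\eta|d_t|$. I first show that

$$E_{t-1}L_t\le EK_t/4+C\log n.\tag{8}$$

For an interval $I$, let $N(I)$ count the players other than the previous pivot with $v_{it}\in I$, and let $\nu(I)=E_{t-1}N(I)$. Divide the line into $n-1$ intervals of $\nu$-measure one, and apply (5) with $z=4\log n$ to each union of consecutive pieces. Every interval can be approximated from inside and outside by such unions, possibly empty, with errors of measure at most two. So with conditional probability at least $1-n^{-2}$,

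$$\nu(I)/2-C\log n\le N(I)\le2\nu(I)+C\log n\quad\text{for all intervals }I.\tag{9}$$

For $z\ne0$, let $I_z$ be the closed interval between $0$ and $z$, and let $J_z=\{v:|v-z|\le\eta|z|\}$. The upper bound in (2) gives

$$P_{t-1}(v_{it}\in J_z)\le4\eta M\min(1,|z/u_{i,t-1}|).$$

With (4), this implies $\nu(J_z)\le\nu(I_z)/16$. When (9) holds and $d_t\neq0$, it follows that

$$L_t\le N(J_{d_t})\le N(I_{d_t})/4+C\log n=K_t/4+C\log n .$$

Since $L_t\le n$, and $L_t=0$ when $d_t=0$, this proves (8).

Next choose $0<\alpha_1\le\eta\alpha_2$ such that $P(|A|\le\alpha_1)=P(|A|\ge\alpha_2)=q>0$. This is possible for small $q$ by (2). Let $g(a)$ equal $3/2$ if $|a|\le\alpha_1$, $1/2$ if $|a|\ge\alpha_2$, and $1$ otherwise, so that $Eg(A)=1$. Let $S_l(v)$ consist of the indices of the $l$ smallest $|v_i|$. Then

$$\Lambda(a,v)=\frac1n\sum_{l=0}^{n-1}\ \prod_{i\in S_l(v)}g(a_i)$$

satisfies the hypothesis of Lemma 1, and $\log\Lambda$ is bounded.

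To bound $\Lambda_{t+1}$ below, keep only the term whose index set is $\{i:|v_{i,t+1}|\le\alpha_1|d_t|\}$. At least $K_t$ players have $0<|u_{it}|\le|d_t|$, namely those with $v_{it}$ between $0$ and $d_t$, now counting $0$ but not $d_t$. Each of them contributes a factor $3/2$ with probability $q$. A player can contribute a factor $1/2$ only if he is counted in $L_t$, and then with probability at most $q$. Therefore

$$E_t\log\Lambda_{t+1}\ge q\,[K_t\log(3/2)-L_t\log2]-\log n .$$

Since $\log(3/2)>\frac14\log2$, (7) and (8) give $E_{t-1}\log\Lambda_{t+1}\ge cn\varepsilon-C\log n$. The strong law and Lemma 1 now give the lower bound for large $n$, because $n\varepsilon\ge\sqrt n$. *Q.E.D.*

The upper bound compares the players with independent random walks. Let $\Pi_{it}(k)=|A_{it}\cdots A_{i,t-k+1}|$, with $\Pi_{it}(0)=1$, and adopt the convention $|d_0|=R_0$. Iterating $u_{it}=A_{it}u_{i,t-1}-d_t$ gives

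$$|u_{it}|\le\sum_{k=0}^t\Pi_{it}(k)\,|d_{t-k}|.\tag{10}$$

Let $r=e^{\lambda_0+\delta}$ with $\delta>0$. Then

$$|u_{it}|\le Z_{it}D_t,\quad\text{where}\quad Z_{it}=\sup_{k\ge0}\frac{(k+1)^2\,\Pi_{it}(k)}{r^k},\quad D_t=\sum_{k=0}^t\frac{r^k|d_{t-k}|}{(k+1)^2}.\tag{11}$$

The $Z_{it}\ge1$ are independent across players and jointly stationary and ergodic over time. Let $Z$ have their common distribution.

LEMMA 2: *There is a $\delta_0\in(0,1)$ such that, for $0<\delta\le\delta_0$ and all $z>0$,*

$$E\log^2Z\le C\delta^{-6},\qquad E\min(1,z/Z)\ge c\min\{1,\delta\log(1+z)\}.$$

PROOF: Let $S_k$ be a random walk with steps distributed as $\log|A|-\lambda_0$, and let $X_k=S_k-\delta k+2\log(k+1)$. Then $\log Z$ is distributed as $\sup_kX_k$. The steps have mean zero and a finite moment generating function near zero. So for a small constant $c_0$, the number $s=c_0\delta\le1/2$ satisfies $Ee^{s(S_1-\delta)}\le e^{-s\delta/2}$. Hence

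$$P(X_k>h)\le(k+1)e^{-sh-ks\delta/2}.\tag{12}$$

Summing over $k$ gives $P(\log Z>h)\le C\delta^{-4}e^{-sh}$, which proves the first claim.

For $h\ge1$ let $\tau$ be the first $k$ with $X_k>h$. Put $p=P(\tau=\infty)=P(Z\le e^h)$ and $H=E[\log(1+\tau);\tau<\infty]$. Stopping the supermartingale $e^{s(S_k-\delta k)}$ and using $e^x\ge1+x$ gives $1\ge(1-p)(1+sh)-2sH$. Thus

$$p\ge\frac{s(h-2H)}{1+sh}.\tag{13}$$

To bound $H$, I use a standard estimate of Kozlov (1976): a random walk with mean zero and finite positive variance satisfies $P(\max_{l\le k}S_l\le x)\le C(1+x)/\sqrt k$ for all $x\ge0$ and $k\ge1$. If $\tau>k$, then $S_l\le h+1$ for all $l\le\min(k,1/\delta)$. Therefore

$$P(\tau>k)\le\min(1,Ch/\sqrt k)+Ch\sqrt\delta .$$

In the inequality $H\le\sum_{k\ge0}P(k<\tau<\infty)/(k+1)$, use this estimate for $k\le\delta^{-3}$ and (12) for larger $k$. The result is

$$H\le C(1+\log h)+Ch\sqrt\delta\log(1/\delta)+\sum_{l>\delta^{-3}}l(l+1)e^{-ls\delta/2}.$$

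The last sum is bounded as $\delta\to0$. So there are constants $h_0$ and $\delta_0$ such that $H\le h/4$ for $h\ge h_0$ and $\delta\le\delta_0$. By (13), $P(Z\le e^h)\ge c\min(1,\delta h)$ in that range. This proves the second claim for $z\ge e^{h_0}$. For smaller $z$, use $E\min(1,z/Z)\ge ze^{-h_0}P(Z\le e^{h_0})$. *Q.E.D.*

PROOF OF THE UPPER BOUND IN PROPOSITION 2: At least $\min(j,n+1-j)\ge n(1-\theta)/2$ players have $|v_{it}|\ge|d_t|$. Hence $\sum_i|u_{it}|\le3(1-\theta)^{-1}\sum_i|v_{it}|$. Taking expectations given $x_0$ and using the Borel–Cantelli lemma gives $\bar\lambda\le\log(3E|A|/(1-\theta))$. This suffices when $\varepsilon$ exceeds any fixed positive constant. I may therefore assume that $\varepsilon$ is as small as the constants $C_1$ and $C_2$ chosen below require.

Let $\delta=C_2\varepsilon\le\delta_0$, where $C_2\ge1$, and put

$$z_l=\exp\!\Big(\frac{C_1l}{n\delta}\Big)-1,\qquad \mu_{lt}=M^{-2}\sum_i\min(1,z_l/Z_{i,t-1}).$$

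By Lemma 2, $C_1\ge1$ can be chosen, independently of $C_2$, so that $E\mu_{lt}\ge8l$ for all $l\le n/C_1$. For such $l$, (5) gives $P(\mu_{lt}\le3l)\le e^{-l}$.

Let $N^\pm_{lt}$ count the players with $0<\pm v_{it}\le z_lD_{t-1}$. By (4) and (11), its conditional mean is at least $\mu_{lt}-1$. So whenever $\mu_{lt}>3l$, (5) gives $P_{t-1}(N_{lt}^\pm\le l)\le e^{-(l-1)/2}$.

Put $l_t=K_t+\lceil\sqrt n\rceil$. Call period $t$ *exceptional* if $l_t>n/C_1$, or if $\min(N^+_{lt},N^-_{lt})\le l$ for some integer $l\in[\sqrt n,n/C_1]$. Apply the ergodic theorem to the events $\{\mu_{lt}\le3l\}$, and the strong law and (7) to the remaining events. This shows that the upper limiting frequency of exceptional periods is at most $Ce^{-c\sqrt n}$.

If $t$ is not exceptional, then $|d_t|\le z_{l_t}D_{t-1}$. Otherwise $K_t$ would be at least $\min(N^+_{l_tt},N^-_{l_tt})$, which exceeds $l_t>K_t$. In every period, $|d_t|\le D_{t-1}\max_i|A_{it}|Z_{i,t-1}$ and $z_{l_t}\ge n^{-1/2}$. Thus

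$$|d_t|\le U_t\,z_{l_t}D_{t-1},\tag{14}$$

where $U_t=1+\sqrt n\max_i|A_{it}|Z_{i,t-1}$ in exceptional periods and $U_t=1$ otherwise.

Since $\delta\ge n^{-1/2}$, Lemma 2 shows that the logarithm of the stationary variable $1+\sqrt n\max_i|A_{it}|Z_{i,t-1}$ has second moment at most $Cn^4$. The Cauchy–Schwarz inequality for time averages and the ergodic theorem then give, for large $n$,

$$\limsup_{t\to\infty} t^{-1}\sum_{s=1}^t\log U_s\le Cn^2e^{-c\sqrt n}\le\varepsilon .$$

The variable $z_{l_t}$ is independent of the past. By (7), $l_t/(n\varepsilon)$ has a Gaussian tail bound that is uniform in $n$ and $j$. So $C_2$ can be chosen large enough that $Ez_{l_t}\le e^{\lambda_0}/2\le r/2$. Define $\hat d_0=1$ and

$$\hat d_t=z_{l_t}\sum_{k=0}^{t-1}\frac{r^k\,\hat d_{t-1-k}}{(k+1)^2}.$$

Because $\sum_k(k+1)^{-2}<2$, induction gives $E\hat d_t\le r^t$. Hence $\limsup t^{-1}\log\hat d_t\le\log r$. Induction in (14) gives $|d_t|\le R_0U_1\cdots U_t\hat d_t$.

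The upper growth rate of $|d_t|$, and so that of $D_t$, is therefore at most $\log r+\varepsilon$. Since $t^{-1}\log Z_{it}\to0$, (11) yields $\bar\lambda\le\lambda_0+(C_2+1)\varepsilon$. *Q.E.D.*

Proposition 2 answers Crawford's remark for large median games without additive shocks. The variance of the coefficients need not decline at all. For all large $n$, play converges if $\lambda_0<0$ and diverges if $\lambda_0\ge0$.

## 4. EXTREME ORDER STATISTICS

A low order statistic can be moved by a few players. In a large group there are nearly always some who have lagged behind it for several periods and then overshoot. To describe such a history, say that positive numbers $a_1,\dots,a_T$ form a *pattern that sustains* $r>0$ if

$$\sum_{k=1}^Ta_1\cdots a_k\,r^{-k}\ge1.\tag{15}$$

The next lemma allows the distribution of $A$ to vary with $n$, as Section 5 will require.

LEMMA 3: *Fix a pattern that sustains $r$, and let*

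$$p=P(A\le-a_1)\,P(A\ge0)\prod_{k=2}^TP(A\ge a_k).$$

*Let $n\to\infty$, with $j$ and the distribution of $A$ depending on $n$. Suppose that for some fixed $\gamma>0$, eventually $\sup\phi\le n$, $EA^2\le n$, and $np\ge\max(8j,n^\gamma)$. Then $\underline\lambda\ge\log r-o(1)$.*

PROOF: Let $G_t\le R_t$ be the distance from the pivot to the nearest other player, and put

$$\kappa_t=\frac{\min\{1,\ \min_{i\ne k}|v_{it}-v_{kt}|/\bar u_{ik}\}}{\max\{1,\ \max_i|A_{it}|\}}\le1 .$$

By (3) and union bounds, $E_{t-1}\log^2\kappa_t\le C\log^2n$ with an absolute constant $C$. If $k$ is the new pivot, every $\bar u_{ik}$ is at least $G_{t-1}$ and at least $|d_t|/|A_{kt}|$. Hence

$$G_t\ge\kappa_t\max(G_{t-1},|d_t|).\tag{16}$$

Say that player $i$ *completes the pattern* at $t$ if $A_{it}\le-a_1$, $A_{i,t-k+1}\ge a_k$ for $2\le k\le T$, and $A_{i,t-T}\ge0$. Let $\mathcal E$ be the event that at least $2j$ players do so in each of the periods $T+1,\dots,n$. It is independent of the information at time 0, and (5) gives $P(\mathcal E^c)\le ne^{-np/4}$.

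Among any $2j$ players, at least $j$ are strictly above the statistic at any given date. On $\mathcal E$, it follows that $-d_t\ge a_1G_{t-1}>0$ for $T<t\le n$.

For $2T<t\le n$, at least $j$ of the players who complete the pattern at $t$ have $u_{i,t-T-1}>0$. For them $u_{i,t-T}\ge|d_{t-T}|$, and

$$u_{i,t-k}\ge|d_{t-k}|+a_{k+1}u_{i,t-k-1}\qquad(k=T-1,\dots,1).$$

Each of them also has $v_{it}\le-a_1u_{i,t-1}$. Since $d_t$ is the $j$th smallest of the $v_{it}$,

$$|d_t|\ge\sum_{k=1}^Ta_1\cdots a_k\,|d_{t-k}| .$$

By (15), (16), and induction, $|d_t|\ge c'r^t\kappa_1\cdots\kappa_{2T}G_0$ for $T<t\le n$, where $c'>0$ depends only on the pattern and $r$. Consequently

$$\log\frac{G_n}{G_0}\ \ge\ \begin{cases}n\log r+\log(c'\kappa_1\cdots\kappa_{2T}\kappa_n)&\text{on }\mathcal E,\\[2pt] \log(\kappa_1\cdots\kappa_n)&\text{on }\mathcal E^c.\end{cases}$$

By the Cauchy–Schwarz inequality, the right side has conditional mean at least $n\log r-o(n)$, uniformly in the initial state. For fixed $n$ its second moment is uniformly bounded. Apply the strong law to successive blocks of $n$ periods. Intermediate dates are covered by (16), because $t^{-1}\log\kappa_t\to0$. *Q.E.D.*

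PROPOSITION 3: *Fix the distribution of $A$, and let $n\to\infty$ with $j/n\to0$ or $j/n\to1$. Then $\lambda\to\log W$. In particular, $\underline\lambda\to\infty$ if $A$ is unbounded.*

PROOF: By reflection it suffices to treat $j/n\to0$. Proposition 1 gives the upper bound. Given $0<r<W$, choose $a\in(0,w_-)$ and $b\in(0,w_+)$ with $a+b>r$. Then $\sum_{k\ge1}ab^{k-1}r^{-k}>1$, so a long enough pattern $(a,b,\dots,b)$ sustains $r$. Its probability $p$ is a positive constant, and Lemma 3 applies. *Q.E.D.*

The limiting rate for the minimum thus depends on which responses are possible, and not on how likely they are. Whenever $\lambda_0<0<\log W$, a large group converges in the median game and diverges in the minimum game.

## 5. NORMAL COEFFICIENTS AND GROUP SIZE

Crawford's estimates assume normal shocks. In that case Proposition 3 says that every sufficiently large minimum game diverges, however small the variance. This section finds how large the group must be as the variance becomes small.

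For $m\ge0$ and $h>0$, call a pattern *$h$-feasible* if

$$(a_1+m)^2+\sum_{k=2}^T(a_k-m)^2<h^2 .\tag{17}$$

Let $\rho(m,h)$ be the supremum of $m$ and of all $r$ sustained by $h$-feasible patterns.

PROPOSITION 4: *Let $j=1$, and let $A$ be normal with mean $m_n\ge0$ and variance $\sigma_n^2$. Suppose that $m_n\to m$ and $\sigma_n\sqrt{2\log n}\to h\in(0,\infty)$. Then $\lambda\to\log\rho(m,h)$. Moreover, $\rho(m,h)=m$ if $h\le m$, and $h\le\rho(m,h)\le\sqrt2\,h$ if $h>m$.*

PROOF: I begin with the properties of $\rho$. If $h\le m$, no pattern is feasible. If $h>m$, the patterns $(a_1,m,\dots,m)$ with $a_1<h-m$ show that $\rho\ge h$; take $T=1$ if $m=0$. For any feasible pattern let $\bar a=\max(m,a_2,\dots,a_T)$. Summing a geometric series in (15) gives

$$r\le(a_1+m)+(\bar a-m)\le\min\{\sqrt2\,h,\ h+\sqrt{h^2-m^2}\}.$$

This proves the stated bounds, and shows that $\rho$ is right-continuous in $h$ at $h=m$.

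If $h'>h>m$, put $\tau=(h-m)/(h'-m)$. Given an $h'$-feasible pattern that sustains $r$, replace $a_1$ by $\tau a_1$ and each later $a_k$ by $\tau a_k+(1-\tau)m$. The new pattern sustains $\tau r$, and it is $h$-feasible by the triangle inequality. So $\rho(m,h)\ge\tau\rho(m,h')$, and $\rho$ is right-continuous at every $h$.

Next consider the lower bound on $\underline\lambda$. For an $h$-feasible pattern, the normal tail estimate gives $p\ge n^{-J/h^2-o(1)}$, where $J<h^2$ is the left side of (17). Lemma 3 therefore settles the case $h>m$. If $h\le m$, note that $R_t\ge|A_{it}|R_{t-1}$, where $i$ is the highest player in period $t-1$. Hence $\underline\lambda\ge E\log|A|$, which tends to $\log m$.

For the upper bound, fix $r>\rho(m,h)$. By right-continuity, choose $h'>h$ and $r'$ with $\rho(m,h')<r'<r$. Since $r>m$, there are $\gamma>0$ and $\kappa<1$ such that, with $s=\gamma\log n$ and $n$ large, the $L^s$ norm of $A$ satisfies

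$$\|A\|_s\le m_n+\sigma_n\sqrt s\le\kappa r .$$

Define

$$F_t=\max_{0\le k\le t}r^k|d_{t-k}|,\qquad V_{it}=\mathbf 1\{A_{it}<0\}\sum_{k\ge1}r^{-k}\,\Pi_{it}(k).$$

Only a player who overshoots can move the minimum. So (10) gives $|d_t|\le rF_{t-1}\max_iV_{it}$, and hence $F_t\le rF_{t-1}\max(1,\max_iV_{it})$. Also by (10), $R_t/F_t$ is bounded by a stationary integrable process. The ergodic theorem yields

$$\bar\lambda\le\log r+E\log\max(1,\max_iV_{it}).\tag{18}$$

Choose $T$ so that $\kappa^{T+1}/(1-\kappa)\le(1-r'/r)e^{-2/\gamma}$. By Markov's inequality in $L^s$, the terms of $V_{it}$ with $k>T$ sum to more than $1-r'/r$ with probability at most $n^{-2}$. By the chi-square tail estimate,

$$\sum_{k=1}^T(A_{i,t-k+1}-m)^2<h'^2$$

except with probability $n^{-h'^2/h^2+o(1)}=o(1/n)$. When this inequality holds and $A_{it}<0$, the numbers $a_k=|A_{i,t-k+1}|$ form an $h'$-feasible pattern. That pattern does not sustain $r'$, so the first $T$ terms of $V_{it}$ sum to at most $r'/r$.

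It follows that $P(\max_iV_{it}>1)\to0$. Since $\|\max_iV_{it}\|_s\le n^{1/s}/(1-\kappa)=e^{1/\gamma}/(1-\kappa)$, the expectation in (18) tends to zero. *Q.E.D.*

In Crawford's notation the mean of $A$ is $1-\beta$ and its variance is $\sigma_\eta^2$. Fix $0<\beta\le1$, and suppose that $\sigma_\eta^2\log n$ tends to a positive limit. By Proposition 4, large minimum games converge if that limit is below $1/4$ and diverge if it is above $1/2$, whatever the average rate of adjustment $\beta$. For a fixed variance, dividing all coefficients by $\sigma_\eta\sqrt{2\log n}$ shows that the per-period growth factor is asymptotic to $\rho(0,1)\,\sigma_\eta\sqrt{2\log n}$.

The median tolerates far more variation. When $\beta=1$, $\lambda_0=\frac12\log(\sigma_\eta^2/(2e^{\gamma_E}))$, where $\gamma_E$ is Euler's constant. Large median games then converge exactly when $\sigma_\eta^2<2e^{\gamma_E}\approx3.56$.

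## 6. CONCLUSION

When players' responses keep varying and sometimes overshoot, the summary statistic affects whether a large group reaches equilibrium at all. In the model studied here, the median preserves the individual rate of learning in the limit, every other quantile loses a positive amount, and the minimum loses as much as is possible.

I have not shown that $\underline\lambda=\bar\lambda$ for fixed $n$, and between the median and the extremes I obtain bounds on the rate but not its exact value. The results are also asymptotic, and they omit additive shocks and bounds on strategies, so they make no quantitative prediction for existing experiments. They do suggest a test. With a fine strategy grid and distant boundaries, disagreement in a large group should decay fastest when the order statistic is near the median.
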